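# The Cost of a Finite Schedule Size in Multi-access Communication with Random Coding and Joint Maximum Likelihood Decoding

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study scheduled communication from $J$ sources over a Gaussian multiaccess channel when at most $K$ messages may be decoded together. For long messages, the stability region is known to approach the capacity region as $K\to\infty$. We determine what a finite $K$ costs. For equal message lengths, in the limit of long messages, we show the following. (i) With two sources, a finite $K$ achieves the whole capacity region for a countable dense set of received powers. With three or more sources it never does, because a real geometric progression contains no three-dimensional Hilbert cube. (ii) For all constant received powers and almost every noise variance, the relative rate loss at a point where exactly $k\ge2$ capacity constraints are tight is $K^{-k/(k-1)+o(1)}$. The worst loss is $K^{-J/(J-1)+o(1)}$, and the lost volume is $K^{-4+o(1)}$ for every fixed $J\geq 2$. (iii) For the same channels, letting powers depend on the schedule, under average power constraints, doubles the exponent of the rate loss.

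## I. INTRODUCTION

Queueing models in which a random coding bound determines the service requirement of a message were introduced by Telatar and Gallager [1]. Sayee and Mukherji [2] considered such a model with joint maximum-likelihood decoding, and limited decoder complexity by allowing at most $K$ messages in a schedule. They characterized the stability region for each $K$, and showed that the long-message regions fill the interior of the capacity region as $K$ grows. The thesis [3] extends this work, and [4] also proves that the stability and capacity regions agree when block sizes are unrestricted. To our knowledge, it has not been asked whether some finite $K$ already suffices, or how fast the loss decays when none does.

We answer both questions for the model of [2]. A schedule contains a whole number of messages from each source, so its rate vector points in a rational direction. The corners of the capacity region point in directions given by logarithms of signal-to-noise ratios. Simple rounding bounds the relative loss by $O(1/K)$. The true loss depends on arithmetic properties of these logarithms and on how much of the rounding error time sharing can remove.

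Our contributions concern equal, long messages unless stated otherwise. Section III separates the loss at finite message length into a coding term and a scheduling term. Section IV describes the long-message stability region exactly, for large $K$, by integer polymatroids. Section V finds all two-source channels on which a finite $K$ achieves capacity. It also proves that there are none with three or more sources, even with unequal message lengths. Section VI gives the exact exponents of the rate loss and the lost volume for almost every noise variance. Section VII gives the exponent of the rate loss under power control.

We use the polymatroid structure of the capacity region [5], [6]. Absorbing rounding errors in a margin of submodularity is a device that also appears in [7]. Section V uses Ljunggren's method for sparse polynomials [8], [9]. It extends Schinzel's result [10] that a geometric progression with real ratio greater than one contains no four-term arithmetic progression, which is the equal-power case of our Theorem 5.1. A related use of Ljunggren's method, for sets whose distances lie in a geometric progression, is in [11]. Section VI uses the theorem of Kleinbock and Margulis [12] and classical transference arguments.

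## II. THE INFORMATION THEORETIC MODEL

Let $\mathcal J=\{1,\dots,J\}$ with $J\ge2$. Source $j$ is received with power $P_j>0$ in noise of variance $\sigma^2$, and $\gamma_j=P_j/\sigma^2$. For a vector $x$, write $x(S)=\sum_{j\in S}x_j$. Put
$$f(S)=\ln(1+\gamma(S)),\qquad f_{\min}=\min_j f(\{j\}).$$
The capacity region is
$$\mathcal C=\{r\in\mathbb R_+^J:\ r(S)\le f(S)\text{ for all }S\subseteq\mathcal J\}.$$

Each message has length $L=\ln M\ge\ln2$ nats. A schedule is a vector $s\in\mathbb Z_+^J$. Its size is $|s|=s(\mathcal J)$, and $\mathcal S_K=\{s:|s|\le K\}$. Under schedule $s$, source $j$ encodes $s_j$ messages into one Gaussian codeword.

Fix a tolerable error probability $p_e\in(0,1)$, and let $\rho\in(0,1]$. As in [2], the codeword length $N(s)$ of a nonzero schedule is the least $N$ for which Gallager's bound [13] meets this tolerance:
$$\sum_{\emptyset\ne S\subseteq\operatorname{supp}s}\exp\big(\rho Ls(S)-\rho Nf_\rho(S)\big)\le p_e,\qquad f_\rho(S)=\ln\Big(1+\frac{\gamma(S)}{1+\rho}\Big).\tag{1}$$

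For nonzero $x\in\mathbb R_+^J$ define
$$T(x)=\max_{S\neq\emptyset}\frac{x(S)}{f(S)},\qquad R(x)=\frac{x}{T(x)},$$
and let $R(0)=0$. Thus $R(x)$ is the point where the ray through $x$ leaves $\mathcal C$. Note that $|s|/f(\mathcal J)\le T(s)\le|s|/f_{\min}$.

The letters $c,c'$ denote positive constants that may change from line to line. They may depend on the channel, on $p_e$, and on a parameter $\epsilon$ when one is present. They never depend on $K$, $L$, $\rho$ or $s$.

*Lemma 2.1:* For every nonzero schedule,
$$c\Big(\rho+\frac1{\rho L|s|}\Big)\le\frac{N(s)}{LT(s)}-1\le c'\Big(\rho+\frac1{\rho L|s|}\Big).$$

*Proof:* Concavity gives $f(S)\le(1+\rho)f_\rho(S)$. For nonempty $S$ we also have
$$f(S)-f_\rho(S)=\ln\Big(1+\frac{\rho\gamma(S)}{1+\rho+\gamma(S)}\Big)\ge c\rho .$$
The maximum defining $T(s)$ is attained at a subset of $\operatorname{supp}s$. The corresponding term of (1) is at most $p_e$, so $N(s)\ge(1+c\rho)LT(s)+c/\rho$. Conversely, (1) holds once each term is at most $2^{-J}p_e$, so $N(s)\le(1+\rho)LT(s)+c'/\rho$. Divide by $LT(s)$. ∎

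A *rank function* is a nondecreasing submodular set function $g$ with $g(\emptyset)=0$. Its polymatroid is $\mathsf P(g)=\{x\ge0:x(S)\le g(S)\text{ for all }S\}$. A *chain* is a strictly increasing sequence $S_1\subset\dots\subset S_k$ of nonempty sets, and it is maximal if $k=J$. We use three facts from [5].

1) Each maximal chain determines a vertex $v$ of $\mathsf P(g)$, called a *corner*, by $v(S_i)=g(S_i)$.
2) Every point of $\mathsf P(g)$ is dominated by a convex combination of corners.
3) If $g$ is integer valued, all vertices of $\mathsf P(g)$ are integer vectors.

Since $(z+a)(z+b)>z(z+a+b)$ for positive $a,b,z$, there is $\kappa>0$ such that
$$f(S)+f(S')-f(S\cup S')-f(S\cap S')\ge2\kappa\tag{2}$$
whenever neither of $S,S'$ contains the other. In particular $f$ is a rank function and $\mathcal C=\mathsf P(f)$.

The *slack* of a nonempty set $S$ at $r$ is $\xi_S(r)=f(S)-r(S)$. The set is *tight* if its slack is zero.

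*Lemma 2.2:*

(a) For $r\in\mathcal C$, the sets with slack less than $\kappa$ form a chain.

(b) For $T\ge1/\kappa$, the function $g_T(S)=\min\{K,\lfloor Tf(S)\rfloor\}$ is an integer-valued rank function.

*Proof:* If $S,S'$ are not nested, then (2) and $r(S)+r(S')=r(S\cup S')+r(S\cap S')$ give $\xi_S(r)+\xi_{S'}(r)\ge2\kappa$. This proves (a).

For such a pair we also have
$$\lfloor Tf(S)\rfloor+\lfloor Tf(S')\rfloor>Tf(S)+Tf(S')-2\ge Tf(S\cup S')+Tf(S\cap S').$$
For nested pairs the submodular inequality is an identity. Hence $\lfloor Tf\rfloor$ is a rank function, and truncation at $K$ preserves this property. ∎

In particular, a corner of $\mathcal C$ has exactly $J$ tight sets. Its coordinates are all positive.

## III. QUEUEING-THEORETIC MODEL

Messages arrive at the $J$ queues in independent i.i.d. batches with finite second moments. A transmission of schedule $s$ takes $N(s)$ slots and serves up to $s_j$ messages of queue $j$. Stability means positive recurrence with finite stationary mean queue lengths.

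Let $\mathcal R_K(L,\rho)$ be the set of nonnegative vectors dominated by a convex combination of the vectors $Ls/N(s)$, $0\ne s\in\mathcal S_K$. By [2, Theorem 4.1 and Corollary 5.1], every nat arrival rate vector stabilized by a stationary policy lies in this set, and every interior point is stabilized by a state-independent policy.

By Lemma 2.1, $Ls/N(s)\to R(s)$ as $L\to\infty$ and then $\rho\to0$. The *long-message stability region* is therefore
$$\mathcal R_K=\operatorname{conv}\{R(s):s\in\mathcal S_K\}\subseteq\mathcal C .$$
This set is closed under decreasing coordinates within $\mathbb R_+^J$. Indeed, if $s'$ is obtained by setting some coordinates of $s$ to zero, then $s'/T(s)$ lies on the segment from $0$ to $R(s')$.

We measure the cost of the limit $K$ by the relative loss at $r\in\mathcal C$, the worst loss, and the lost volume:
$$\delta_K(r)=\min\{\delta\in[0,1]:(1-\delta)r\in\mathcal R_K\},$$
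$$\Delta_K=\max_{r\in\mathcal C}\delta_K(r),\qquad V_K=\operatorname{vol}(\mathcal C\setminus\mathcal R_K).$$
By fact 2), the maximum defining $\Delta_K$ is attained at a corner.

For finite $L$, let $\delta_{K,L}(r)$ be the infimum of those $\delta\geq0$ for which $(1-\delta)r\in\mathcal R_K(L,\rho)$ for some $\rho$.

*Theorem 3.1:* If $r\in\mathcal C$ has a tight set, then
$$c\big(\delta_K(r)+(KL)^{-1/2}\big)\le\delta_{K,L}(r)\le\delta_K(r)+c'(KL)^{-1/2}.$$

*Proof:* Put $y=(KL)^{-1/2}\le(\ln2)^{-1/2}$. Since $\rho+1/(\rho L|s|)\ge2y$, Lemma 2.1 gives $\mathcal R_K(L,\rho)\subseteq(1+cy)^{-1}\mathcal R_K$ for all $\rho$. Thus every admissible $\delta$ satisfies $\delta\ge\delta_K(r)$. Because $r$ has a tight set, it also satisfies $(1-\delta)(1+cy)\le1$. The lower bound follows.

Each nonzero $s\in\mathcal S_K$ has an integer multiple of size between $K/2$ and $K$, with the same $R(s)$. Using these multiples and $\rho=\min\{1,y\}$, Lemma 2.1 gives $\mathcal R_K(L,\rho)\supseteq(1+c'y)^{-1}\mathcal R_K$. This gives the upper bound. ∎

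Thus $\delta_K$ is the part of the loss that longer messages cannot remove, and the rest of the paper concerns this part. If instead $L$ is fixed and $K\to\infty$, the coding term eventually dominates.

## IV. GENERAL INNER AND OUTER BOUNDS TO THE STABILITY REGION

In this section we derive bounds that hold for every channel.

*Theorem 4.1:* For every $K$,
$$\mathcal R_K\supseteq\operatorname{conv}\bigcup_{T\ge1/\kappa}T^{-1}\mathsf P(g_T),$$
with equality if $K\ge2f(\mathcal J)/\kappa$.

*Proof:* By Lemma 2.2(b), a nonzero vertex $s$ of $\mathsf P(g_T)$ is a schedule with $|s|\le K$ and $T(s)\le T$. Hence $s/T\in\mathcal R_K$, which proves the inclusion.

Conversely, each nonzero $R(s)$ is represented by a schedule with $K/2\le|s|\le K$. For $K\ge2f(\mathcal J)/\kappa$, this schedule has $T(s)\ge1/\kappa$ and lies in $\mathsf P(g_{T(s)})$. ∎

Consequently, a point $r\in\mathcal C$ belongs to $\mathcal R_K$ if there is a $T$ with
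$$\frac1\kappa\le T\le\frac K{f(\mathcal J)}\qquad\text{and}\qquad Tr(S)\le\lfloor Tf(S)\rfloor\ \text{ for all }S.\tag{3}$$
The condition on $S$ holds automatically if $T\xi_S(r)\ge1$, or if $Tf(S)$ is an integer.

*Corollary 4.1:* We have $\Delta_K=O(1/K)$. If $r\in\mathcal C$ has exactly one tight set, then $\delta_K(r)=0$ for all large $K$.

*Proof:* For the first claim, apply (3) to $(1-\delta)r$ with $T=K/f(\mathcal J)$ and $\delta=1/(Tf_{\min})$. For the second, let $S$ be the tight set and take $T$ to be a sufficiently large fixed integer multiple of $1/f(S)$. ∎

A persistent loss can thus occur only where two or more sets are tight. For a chain $S_1\subset\dots\subset S_k$ with $k\ge2$, write $a_i=f(S_i)$ and define
$$d_K=\min_{n\in\mathbb Z^k,\ 1\le n_k\le K}\ \max_i\Big|\frac{a_i}{a_k}-\frac{n_i}{n_k}\Big|\ \le\ \frac12 .$$

*Lemma 4.1:* If $x$ is a nonnegative real multiple of a schedule $s\in\mathcal S_K$, then
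$$\sum_{i=1}^k|a_i-x(S_i)|\ge a_kd_K .$$

*Proof:* This is clear if $x(S_k)=0$. Otherwise put $y_i=s(S_i)/s(S_k)\in[0,1]$, so that $x(S_i)=y_ix(S_k)$. For some $i<k$,
$$a_kd_K\le|a_i-y_ia_k|\le|a_i-x(S_i)|+|x(S_k)-a_k|.\qquad∎$$

*Theorem 4.2:* For every chain of length $k\ge2$, every $x\in\mathcal R_K$ satisfies
$$\sum_{i=1}^k\xi_{S_i}(x)\ge a_kd_K.\tag{4}$$
Hence $\delta_K(r)\ge d_K/k$ whenever all the $S_i$ are tight at $r$. Moreover $V_K\ge c\,d_K^{\,k}$.

*Proof:* Lemma 4.1 gives (4) for each $R(s)$, and (4) is preserved by convex combinations. If the $S_i$ are tight at $r$, the left side of (4) at $(1-\delta)r$ is at most $k\delta a_k$. This bounds $\delta_K(r)$.

For the volume, extend the chain to a maximal one. Its $J$ slacks are affine coordinates on $\mathbb R^J$ with Jacobian $\pm1$, and their origin is a corner. At that corner all rates and all other slacks are positive. So $\mathcal C$ contains a cube $[0,\eta]^J$ in these coordinates, with $\eta>0$ independent of $K$. The part of the cube violating (4) has volume at least $c\,d_K^{\,k}$. ∎

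## V. ACHIEVING THE CAPACITY REGION WITH FINITE $K$

In this section we decide when $\mathcal R_K=\mathcal C$ is possible. By Theorem 4.2, this requires every ratio $f(S)/f(\mathcal J)$ to be rational. Equivalently, all the numbers $1+\gamma(S)$ must lie in one geometric progression.

For a polynomial $B$, write $B^*(X)=X^{\deg B}B(1/X)$. We use the following case of Schinzel's irreducibility theorem [10], which is also stated in [14]. For integers $0<m<n<2m$, the polynomial
$$\frac{X^n-2X^m+1}{X^{\gcd(n,m)}-1}$$
is irreducible over $\mathbb Q$ unless $(n,m)$ is a multiple of $(7,5)$.

*Lemma 5.1:* Let $x>1$ be a real root of $Q=X^w-X^u-X^v+1$, where $0<u\le v<w$ are integers and $(u,v,w)$ is not a multiple of $(5,5,7)$. Then $w-v$ is determined by $x$ alone.

*Proof:* We have $x^{u+v}-x^w=(x^u-1)(x^v-1)>0$, so $w<u+v$. Let $B$ be the minimal polynomial of $x$. It is monic with integer coefficients, and $B(0)=\pm1$. We claim that
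$$Q^*/Q=\pm B^*/B.\tag{5}$$
If $u=v$, Schinzel's theorem gives $Q=(X^{\gcd(u,w)}-1)B$, and (5) follows.

Let $u<v$. Following Ljunggren [8], write $Q=AB$ and put $G=AB^*$. Then $G$ has integer coefficients, degree $w$ and nonzero constant term, and
$$G(X)G(1/X)=Q(X)Q(1/X).\tag{6}$$
The constant term of (6) shows that the squares of the coefficients of $G$ sum to $4$. As $G$ is not a monomial, it has four nonzero coefficients, each $\pm1$. Setting $X=1$ gives $G(1)=0$, so there are two of each sign. The coefficient of $X^w$ in (6) shows that the leading and constant coefficients of $G$ agree. Hence
$$\pm G=X^w-X^{u'}-X^{v'}+1,\qquad 0<u'<v'<w .$$

The terms of (6) with degree strictly between $0$ and $w$ give
$$X^{v-u}-\big(X^u+X^{w-u}+X^v+X^{w-v}\big)=X^{v'-u'}-\big(X^{u'}+X^{w-u'}+X^{v'}+X^{w-v'}\big).$$
Both brackets are invariant under the reflection $X^i\mapsto X^{w-i}$. Therefore $X^{v-u}-X^{v'-u'}$ is invariant too. If it were nonzero, both its exponents would equal $w/2$, a contradiction. So $v-u=v'-u'$, and the brackets are equal.

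The sum of $(i-w/2)^2$ over the four exponents of the first bracket is $(u+v-w)^2+(v-u)^2$. It follows that $u'+v'-w=\pm(u+v-w)$. Thus $(u',v')$ is $(u,v)$ or $(w-v,w-u)$, which means $G=\pm Q$ or $G=\pm Q^*$.

Now $G(1/x)=0$. By Descartes' rule of signs, the only positive roots of $Q$ are $1$ and $x$. Hence $G=\pm Q^*$, proving (5).

Evaluation at $0$ shows that the sign in (5) is $B(0)$. So the rational function
$$1-\frac{Q^*}{Q}=\frac{X^{w-v}+X^{w-u}-X^u-X^v}{Q}$$
depends only on $x$. Since $w-v\le w-u$ and $w-v<u\le v$, its order of vanishing at $0$ is $w-v$. ∎

A three-dimensional *Hilbert cube* consists of the numbers $z+\gamma(S)$, $S\subseteq\{1,2,3\}$, where $\gamma_1,\gamma_2,\gamma_3$ are positive and not necessarily distinct.

*Theorem 5.1:* For real $x>1$, the set $\{x^n:n\in\mathbb Z\}$ contains no three-dimensional Hilbert cube.

*Proof:* Suppose it contains one. Dividing by $z$, we may take $z=1$. Label the increments so that either $\gamma_1<\gamma_2$ or all three are equal.

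Consider two opposite faces of the cube. For $A=\emptyset$ and $A=\{3\}$, put $z_A=1+\gamma(A)$ and define integers $0<u_A\le v_A<w_A$ by
$$x^{u_A}=1+\frac{\gamma_1}{z_A},\qquad x^{v_A}=1+\frac{\gamma_2}{z_A},\qquad x^{w_A}=1+\frac{\gamma_1+\gamma_2}{z_A}.$$
Then $x^{w_A}-x^{u_A}-x^{v_A}+1=0$, while
$$x^{w_A-v_A}=1+\frac{\gamma_1}{z_A+\gamma_2}$$
takes different values on the two faces. By Lemma 5.1, one of the two triples must be $(5m,5m,7m)$ for a positive integer $m$. In particular all three increments are equal.

Put $\theta=x^m$. Since
$$X^7-2X^5+1=(X-1)(X^3+X^2+1)(X^3-X-1),$$
we have $\theta^3=\theta+1$, and so $\theta^5>2$. The exceptional face is not $A=\{3\}$, because there $x^{u_A}=(1+2\gamma_1)/(1+\gamma_1)<2$. Therefore
$$1+\gamma_1=\theta^5,\qquad1+2\gamma_1=\theta^7,\qquad1+3\gamma_1=\theta^5(2\theta^2-1).$$
Thus $2\theta^2-1$ is a power of the algebraic unit $x$, and is itself a unit. But its minimal polynomial is $Y^3-Y^2-Y-7$, so its norm is $7$. This is a contradiction. ∎

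*Theorem 5.2:*

(a) Let $J=2$. Then $\mathcal R_K=\mathcal C$ for some $K$ if and only if
$$(1+\gamma_1,\ 1+\gamma_2,\ 1+\gamma_1+\gamma_2)=(x^u,x^v,x^w)$$
for a real $x>1$ and positive integers $u,v,w$. The least such $K$ is $w/\min\{\gcd(u,w),\gcd(v,w)\}$. These channels form a countable dense subset of $(0,\infty)^2$.

(b) Let $J\ge3$. For every channel, $\mathcal R_K\ne\mathcal C$ for all $K$. Moreover,
$$\limsup_{K\to\infty}K^2\Delta_K>0,\qquad\limsup_{K\to\infty}K^4V_K>0 .$$

(c) Let $J\ge3$, and let source $j$ have message length $b_jL$, with arbitrary real $b_j>0$. For every channel and every $K$, the long-message region $\operatorname{conv}\{R(b_1s_1,\dots,b_Js_J):s\in\mathcal S_K\}$ is a proper subset of $\mathcal C$.

*Proof:* (a) Corners are extreme points of $\mathcal C$. Hence $\mathcal R_K=\mathcal C$ exactly when each corner is proportional to a schedule in $\mathcal S_K$. Put $\alpha=f(\{1\})/f(\mathcal J)$ and $\beta=f(\{2\})/f(\mathcal J)$. The corners are proportional to $(\alpha,1-\alpha)$ and $(1-\beta,\beta)$. So the condition is that $\alpha=u/w$ and $\beta=v/w$ be rational, with reduced denominators at most $K$.

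Every channel has $\alpha,\beta<1<\alpha+\beta$. Conversely, for each such pair the function $y^\alpha+y^\beta-y-1$ is strictly concave, vanishes at $1$ with positive derivative, and tends to $-\infty$. It has a unique root $y>1$, which is simple and hence continuous in $(\alpha,\beta)$. The corresponding channel is $\gamma=(y^\alpha-1,y^\beta-1)$. Rational pairs therefore give a countable dense set.

(b) By Theorem 5.1, some ratio $\alpha=f(S)/f(\mathcal J)$ is irrational. For the chain $S\subset\mathcal J$ we then have $d_K>0$ for all $K$. Let $p/q$ be a continued fraction convergent of $\alpha$ with $q\ge2$, and put $K=\lfloor q/2\rfloor$. For integers $n$ and $1\le m\le K$,
$$\Big|\alpha-\frac nm\Big|\ge\frac1{mq}-\frac1{q^2}\ge\frac1{q^2}\ge\frac1{9K^2}.$$
Thus $d_K\ge1/(9K^2)$ for infinitely many $K$. Apply Theorem 4.2.

(c) Suppose the region equals $\mathcal C$. For each corner $v$, the positive numbers $v_j/b_j$, $j\in\mathcal J$, then have rational ratios. Corners correspond to orderings of the sources. Two orderings that differ by an adjacent transposition give corners with $J-2\ge1$ common coordinates. Hence there is a single $\lambda>0$ such that $v_j\in b_j\lambda\mathbb Q$ for all corners $v$ and all $j$. In other words,
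$$f(S\cup\{j\})-f(S)\in b_j\lambda\mathbb Q\qquad\text{for all }S\text{ and }j\notin S .$$
For $i\ne j$, the positive number $f(\{i\})+f(\{j\})-f(\{i,j\})$ lies in both $b_i\lambda\mathbb Q$ and $b_j\lambda\mathbb Q$. So $b_i/b_j$ is rational. All the $f(S)$ then lie in $b_1\lambda\mathbb Q$, contradicting Theorem 5.1. ∎

As an example of (a), let both signal-to-noise ratios equal the golden ratio $\varphi$, about $2.09$ dB. Then $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$. The schedules $(2,1)$ and $(1,2)$ attain the two corners, and $K=3$ achieves the entire capacity region.

## VI. RATE LOSS FOR ALMOST EVERY NOISE VARIANCE

In this section we show that the lower bounds of Theorem 4.2 have the right exponents for almost every noise variance.

Call a channel *typical* if, for every chain of length $k\ge2$, every $l\in\{1,\dots,k\}$ and every $\epsilon>0$, there is $c>0$ with
$$\Big|\sum_{i=1}^kq_ia_i\Big|\ge c\prod_{i\ne l}\max\{1,|q_i|\}^{-1-\epsilon}\qquad\text{for all }q\in\mathbb Z^k\setminus\{0\}.\tag{7}$$

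*Lemma 6.1:* For any positive $P_1,\dots,P_J$, equal or not, the channel is typical for Lebesgue-almost every $\sigma^2$.

*Proof:* We use the analytic case of [12, Theorem A]. Let $y_1,\dots,y_m$ be real analytic on an open interval, with $1,y_1,\dots,y_m$ linearly independent over $\mathbb R$. Then, for almost every $t$ and every $\epsilon>0$, only finitely many $q\in\mathbb Z^m$ satisfy
$$|q\cdot y(t)+p|\le\prod_i\max\{1,|q_i|\}^{-1-\epsilon}$$
for some $p\in\mathbb Z$. At such a $t$, the left side never vanishes for $(q,p)\ne0$, since multiples would give infinitely many solutions. So the finitely many exceptions can be absorbed in a constant.

Put $t=1/\sigma^2$. Along a chain, the functions $a_i(t)=\ln(1+tP(S_i))$ are linearly independent, because their derivatives have distinct poles. Apply the theorem to $(a_i/a_l)_{i\ne l}$, for each of the finitely many chains and indices $l$. ∎

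*Lemma 6.2:* Fix a typical channel, a chain of length $k\ge2$, and $\epsilon\in(0,1)$.

(a) $d_K\ge cK^{-k/(k-1)-\epsilon}$.

(b) The following holds for all sufficiently large $U$. Let $l\in\{1,\dots,k\}$, and let $I_i$, $i\ne l$, be any closed intervals whose lengths $\eta_i\le1$ satisfy $\prod_{i\ne l}\eta_i\ge U^{-1+\epsilon}$. Then there are $T\in[U,2U]$ and $n\in\mathbb Z^k$ with
$$Ta_l=n_l,\qquad Ta_i-n_i\in I_i\quad(i\ne l).$$

*Proof:* (a) Let $n$ attain $d_K$. We may assume $0\le n_i\le n_k\le K$. By Siegel's lemma [15, Lemma 2.9.1], there is a nonzero $q\in\mathbb Z^k$ with $q\cdot n=0$ and $\|q\|_\infty\le(kK)^{1/(k-1)}$. By (7),
$$c\|q\|_\infty^{-(k-1)(1+\epsilon)}\le\frac{|q\cdot a|}{a_k}=\Big|q\cdot\Big(\frac a{a_k}-\frac n{n_k}\Big)\Big|\le k\|q\|_\infty d_K .$$
Rearranging gives (a).

(b) We need an integer point in the parallelepiped
$$\{Ta-u:\ U\le T\le2U,\ u_l=0,\ u_i\in I_i\ (i\ne l)\}.$$
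Khintchine's flatness theorem [16, Chapter VII] provides a constant $W=W(k)\ge1$ with the following property. If a convex body in $\mathbb R^k$ contains no integer point, then some nonzero integer linear form varies by at most $W$ on it.

So if there were no integer point, some nonzero $q\in\mathbb Z^k$ would satisfy
$$U|q\cdot a|+\sum_{i\ne l}|q_i|\eta_i\le W .$$
Then $\max\{1,|q_i|\}\le W/\eta_i$ for $i\ne l$, and (7) gives
$$\frac WU\ge c\prod_{i\ne l}\eta_i^{1+\epsilon}\ge cU^{-1+\epsilon^2}.$$
This is false for large $U$. ∎

From now on, put $U=K/(2f(\mathcal J))$.

*Lemma 6.3:* Fix a typical channel and $\epsilon\in(0,1)$. The following holds for all sufficiently large $K$, uniformly in $r\in\mathcal C$. Let $S_1\subset\dots\subset S_J$ be a maximal chain containing every set of slack less than $\kappa$ at $r$. If, for some $l$,
$$\prod_{i\ne l}\min\{1,U\xi_{S_i}(r)\}\ge U^{-1+\epsilon},\tag{8}$$
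then $r\in\mathcal R_K$.

*Proof:* Apply Lemma 6.2(b) with $I_i=[0,\min\{1,U\xi_{S_i}(r)\}]$. The resulting $T$ and $n$ satisfy, for every $i$,
$$\lfloor Ta_i\rfloor\ge n_i\ge Ta_i-U\xi_{S_i}(r)\ge Tr(S_i).$$
For large $K$ we have $1/\kappa\le T\le K/f(\mathcal J)$. Every set outside the chain then has $T\xi_S(r)\ge1$. Thus (3) holds. ∎

*Theorem 6.1:* For any positive received powers and almost every noise variance, and indeed for every typical channel, the following hold as $K\to\infty$.

(a) If $r\in\mathcal C$ is fixed and has exactly $k\ge2$ tight sets, then $\delta_K(r)=K^{-k/(k-1)+o(1)}$.

(b) $\Delta_K=K^{-J/(J-1)+o(1)}$.

(c) $V_K=K^{-4+o(1)}$.

*Proof:* (a) The tight sets form a chain, so Theorem 4.2 and Lemma 6.2(a) give the lower bound.

For the upper bound, put
$$\delta=U^{-1-(1-\epsilon)/(k-1)}/f_{\min}.$$
By Lemma 2.2(a), some maximal chain contains all sets of slack less than $\kappa$ at $r$. It also contains all such sets at $(1-\delta)r$. Let $l$ index one of the sets tight at $r$, and evaluate (8) at $(1-\delta)r$. Each of the other $k-1$ sets tight at $r$ contributes at least $U^{-(1-\epsilon)/(k-1)}$. All remaining factors equal $1$ for large $K$. Hence $\delta_K(r)\le\delta$ for large $K$, and $\epsilon$ is arbitrary.

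(b) Apply (a) to the finitely many corners.

(c) The lower bound follows from Theorem 4.2 and Lemma 6.2(a), applied to a chain of length two.

For the upper bound, let $K$ be large, put $h=U^{-1+\epsilon}<1$, and let $r\in\mathcal C\setminus\mathcal R_K$. Choose a maximal chain as in Lemma 6.3. List the numbers $U\xi_{S_i}(r)$ in increasing order as $z_0\le z_1\le\dots\le z_{J-1}$. Condition (8) fails when $l$ indexes $z_0$. Let $m$ be the number of indices $i\ge1$ with $z_i<1$. Then $m\ge1$ and
$$z_1\cdots z_m<h,\qquad z_0\le z_1\le h^{1/m}.$$

The subset of $[0,1]^m$ on which the product of the coordinates is below $h$ has volume
$$h\sum_{i=0}^{m-1}\frac{(\ln(1/h))^i}{i!}\le c'h(\ln U)^{J}.$$
The remaining slacks lie in $[0,f(\mathcal J)]$, and slack coordinates preserve volume. For a given chain, ordering and $m$, the lost volume is therefore at most
$$c'U^{-m-1}h^{1+1/m}(\ln U)^J\le c'U^{-(m+2+1/m)+2\epsilon}(\ln U)^J .$$
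There are finitely many such choices, and $m+2+1/m\ge4$. Since $\epsilon$ is arbitrary, (c) follows. ∎

For a typical channel, the least $K$ with $(1-\delta)\mathcal C\subseteq\mathcal R_K$ is thus $\delta^{-1+1/J+o(1)}$ as $\delta\to0$. By Theorem 5.2(b), no channel with three or more sources has $V_K=o(K^{-4})$. So for $J\ge3$, typical channels attain the best possible volume exponent.

## VII. RATE LOSS WITH SCHEDULE-DEPENDENT POWERS

In this section the powers may change with the schedule, and only their time averages are constrained.

A *mode* is a pair $(x,\gamma')$, where $\gamma'\in\mathbb R_+^J$ and $x$ is a nonnegative multiple of a schedule in $\mathcal S_K$ that lies in the capacity region for $\gamma'$. In each slot a state-independent policy draws one of finitely many modes, subject to $\mathbb E\gamma'\le\gamma$. Let $\mathcal R_K^{\rm pc}$ be the set of nonnegative vectors dominated by the resulting mean service rates $\mathbb Ex$. This set is convex, and by concavity of the logarithm it lies in $\mathcal C$. Put
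$$\delta_K^{\rm pc}(r)=\inf\{\delta\in[0,1]:(1-\delta)r\in\mathcal R_K^{\rm pc}\}.$$

*Theorem 7.1:*

(a) For every channel, if the sets of a chain of length $k\ge2$ are tight at $r\in\mathcal C$, then $\delta_K^{\rm pc}(r)\ge c\,d_K^2$. In particular, $\mathcal R_K^{\rm pc}\ne\mathcal C$ for all $K$ when $J\ge3$.

(b) For a typical channel and a fixed $r\in\mathcal C$ with exactly $k\ge2$ tight sets,
$$\delta_K^{\rm pc}(r)=K^{-2k/(k-1)+o(1)}.$$
For such a channel the worst loss over $\mathcal C$ is $K^{-2J/(J-1)+o(1)}$.

*Proof:* Write $\psi(y)=e^y-1-y\ge0$.

(a) Suppose $\mathbb Ex\ge(1-\delta)r$ and $\mathbb E\gamma'\le\gamma$, with $\delta\in[0,1]$. For each mode put
$$y_i=\ln(1+\gamma'(S_i))-a_i,\qquad\zeta_i=\ln(1+\gamma'(S_i))-x(S_i)\ge0 .$$
The power constraint gives $\mathbb Ee^{y_i}\le1$. Hence
$$\mathbb E[\psi(y_i)+\zeta_i]\le\mathbb E[\zeta_i-y_i]=a_i-\mathbb Ex(S_i)\le\delta a_i .$$
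Some mode therefore has $\sum_i(\psi(y_i)+\zeta_i)\le k\delta a_k$.

For this mode the $y_i$ lie in the fixed bounded set $\{\psi\le ka_k\}$, on which $\psi(y)\ge cy^2$. So
$$|a_i-x(S_i)|=|\zeta_i-y_i|\le c'\sqrt\delta\qquad\text{for all }i.$$
Lemma 4.1 gives $d_K\le c'\sqrt\delta$. For $J\ge3$, use the chain from the proof of Theorem 5.2(b), for which $d_K>0$.

(b) The lower bound follows from (a) and Lemma 6.2(a). For the upper bound we time-share among nearby channels on which there is no rounding loss.

Let $S_1\subset\dots\subset S_k$ be the tight sets, and put $\eta=U^{-(1-\epsilon)/(k-1)}$. For each sign vector $\nu\in\{\pm1\}^{k-1}$, apply Lemma 6.2(b) with $l=k$ and $I_i=-\nu_i[0,\eta]$. We obtain $T_\nu\in[U,2U]$ and $n^\nu\in\mathbb Z^k$ such that $a^\nu=n^\nu/T_\nu$ satisfies
$$a_k^\nu=a_k,\qquad0\le\nu_i(a_i^\nu-a_i)\le\eta/U\quad(i<k).$$

The vectors $(e^{a_i^\nu}-e^{a_i})_{i<k}$ lie one in each closed orthant of $\mathbb R^{k-1}$. No linear form is positive on all of them, so their convex hull contains $0$. Choose probabilities $p_\nu$ with $\sum_\nu p_\nu e^{a_i^\nu}=e^{a_i}$ for every $i\le k$. Then
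$$\sum_\nu p_\nu(a_i^\nu-a_i)=-\sum_\nu p_\nu\psi(a_i^\nu-a_i)=O(\eta^2/U^2).\tag{9}$$

Set $S_0=\emptyset$ and $a_0=a_0^\nu=0$. For $j\in S_i\setminus S_{i-1}$ define
$$\gamma_j^\nu=\gamma_j\,\frac{e^{a_i^\nu}-e^{a_{i-1}^\nu}}{e^{a_i}-e^{a_{i-1}}},\qquad r_j^\nu=r_j\,\frac{a_i^\nu-a_{i-1}^\nu}{a_i-a_{i-1}} .$$
Leave the coordinates outside $S_k$ unchanged. Then
$$\sum_\nu p_\nu\gamma^\nu=\gamma,\qquad\gamma^\nu(\mathcal J)=\gamma(\mathcal J),\qquad r^\nu(S_i)=\ln(1+\gamma^\nu(S_i))=\frac{n_i^\nu}{T_\nu}.$$

As $K\to\infty$, all the scaling factors tend to $1$. So for large $K$ we have $\gamma^\nu>0$ and $r^\nu\ge0$, and (2) holds for the channel $\gamma^\nu$ with $\kappa/2$ in place of $\kappa$. In that channel, the slacks of $r^\nu$ outside the chain are bounded away from zero. Thus (3) holds for $r^\nu$ with $T=T_\nu$, and $r^\nu$ is a convex combination of the rates of modes with power vector $\gamma^\nu$.

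Mixing with the weights $p_\nu$ meets the average power constraint. By (9), the mean service rate satisfies
$$\sum_\nu p_\nu r^\nu\ge(1-c'\eta^2/U^2)\,r .$$
Since $\eta^2/U^2=U^{-2(k-\epsilon)/(k-1)}$ and $\epsilon$ is arbitrary, the upper bound follows. The worst loss is again attained at a corner, where $k=J$. ∎

## REFERENCES

[1] I. E. Telatar and R. G. Gallager. "Combining Queueing Theory with Information Theory for Multiaccess". *IEEE Journal on Selected Areas in Communications*, 13(6):963–969, 1995.

[2] KCV Kalyanarama Sesha Sayee and U. Mukherji. "Stability of Scheduled Multi-access Communication over Quasi-static Flat Fading Channels with Random Coding and Joint Maximum Likelihood Decoding". arXiv:cs/0601093, 2006.

[3] KCV Kalyanarama Sesha Sayee. *Scheduling for Stable and Reliable Communication over Multiaccess Channels and Degraded Broadcast Channels*. Ph.D. thesis, Indian Institute of Science, 2006. arXiv:cs/0609011.

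[4] A. ParandehGheibi, M. Médard, A. Ozdaglar and A. Eryilmaz. "Information Theory vs. Queueing Theory for Resource Allocation in Multiple Access Channels". arXiv:0810.1267, 2008.

[5] J. Edmonds. "Submodular Functions, Matroids, and Certain Polyhedra". In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[6] D. N. C. Tse and S. V. Hanly. "Multiaccess Fading Channels, Part I: Polymatroid Structure, Optimal Resource Allocation and Throughput Capacities". *IEEE Transactions on Information Theory*, 44(7):2796–2815, 1998.

[7] T. Harks. "Uniqueness, Proximity, and Scaling in Atomic Splittable Polymatroid Congestion Games". arXiv:2611.25757, 2026.

[8] W. Ljunggren. "On the Irreducibility of Certain Trinomials and Quadrinomials". *Mathematica Scandinavica*, 8:65–70, 1960.

[9] W. H. Mills. "The Factorization of Certain Quadrinomials". *Mathematica Scandinavica*, 57:44–50, 1985.

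[10] A. Schinzel. "Solution d'un problème de K. Zarankiewicz sur les suites de puissances consécutives de nombres irrationnels". *Colloquium Mathematicum*, 9:291–296, 1962.

[11] M. Przybylski and L. Przybylski. "Finite Sets of Reals Whose Distances Lie in One Geometric Progression: A Rank-One Analogue of Lenstra's Constant". arXiv:2612.30182, 2026.

[12] D. Y. Kleinbock and G. A. Margulis. "Flows on Homogeneous Spaces and Diophantine Approximation on Manifolds". *Annals of Mathematics*, 148:339–360, 1998.

[13] R. G. Gallager. "A Perspective on Multiaccess Channels". *IEEE Transactions on Information Theory*, 31(2):124–142, 1985.

[14] M. Filaseta and I. Solan. "An Extension of a Theorem of Ljunggren". *Mathematica Scandinavica*, 84:5–10, 1999.

[15] E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[16] A. Barvinok. *A Course in Convexity*. American Mathematical Society, 2002.
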